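# Rank Degeneracy and Regression in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $A$ be an $m\times n$ matrix, let $b$ be a vector of observations, and let $\varphi$ be a convex function. How far can a solution of the problem

$$\text{minimize }\ \varphi(b-Ax) \tag{1.1}$$

move when $A$ and $b$ are changed slightly?

The question arises whenever nearly dependent carriers are removed from a linear model. Golub, Klema, and Stewart [10] proved that if $A$ is close to a matrix of rank $k$, then all strongly independent sets of $k$ columns span nearly the same space. They deduced that all such sets leave nearly the same least squares residual, in partial answer to a question of Hotelling [11]. They expected consequences for robust regression too, but left these open for lack of a perturbation theory outside the 2-norm. There is a real obstacle, since their residual bound is false in the 1-norm (Example 6.1).

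We shall show that random errors in the data remove the obstacle. Here is the principal case. Let $m>n$, and let $(A,b)$ be any fixed matrix $(\bar A,\bar b)$ plus independent normal errors of variance $\sigma^2$. Let $\varphi$ be any norm, and let $\chi$ be the ratio of its largest to its smallest value on the Euclidean unit sphere. Fix tolerances $\alpha$ and $\beta$. Let $\Delta$ be the diameter of the set of all solutions that can be obtained by changing $A$ by at most $\alpha$ and $b$ by at most $\beta$ in the 2-norm. Then for $\rho\ge1$ the solution $x$ of (1.1) satisfies

$$E\bigl[\min(\rho,\Delta);\ \|x\|\le\rho\bigr]\le C\,\frac{\sqrt n+\rho}{\sigma}\,(\beta+\rho\alpha)\,\log\Bigl(2+\rho\chi\bigl(2\sqrt m+\|\bar A\|/\sigma\bigr)\Bigr), \tag{1.2}$$

where $C$ is an absolute constant.

The bound is linear in the tolerances, although the changes are finite and may be chosen after the data are seen. No smoothness or strict convexity is asked of the norm. The norm, the number of observations, and the underlying data enter only through a logarithm. For comparison, the inverse of a square matrix with such errors has norm $O(\sqrt n/\sigma)$ with high probability [13]. Thus for solutions of size $O(\sqrt n)$, regression in any norm obeys the perturbation bound of a square linear system, up to the logarithm.

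The plan of the paper is as follows. Section 2 describes the losses and the error distributions that we allow; they include Huber's loss and Cauchy errors. Section 3 contains three lemmas on the slopes of convex functions, and Section 4 contains the perturbation theorem. In Section 5 we return to the choice of columns. The examples of Section 6 show that errors in $b$ alone do not suffice and that (1.2) is attained, up to the logarithm, when $\rho$ is of order $\sqrt n$.

Several special cases have a long history. For least squares there are deterministic bounds [15] and bounds for randomly perturbed matrices [5,13]. In uniformly convex and smooth spaces, the continuity of best approximation can be estimated from the moduli of the space [4]. The study of arbitrary data under small random errors is the smoothed analysis of Spielman and Teng. The closest results known to us are theirs on optimal vertices of linear programs [14] and those of Anagnostides and Sandholm on matrix games [2]. Both concern polyhedral problems, and the bounds are polynomial in both dimensions. Amelunxen and Bürgisser [1] treat arbitrary cones, but study feasibility. Drusvyatskiy, Ioffe, and Lewis [7] prove that semi-algebraic problems are generically stable, without estimating the constants.

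Two devices in our proof are borrowed. Measuring a segment by the hyperplanes that cut it is Crofton's method, and the use of a random coefficient to break ties is familiar from [3]. The step that appears to be new is the combination of Lemmas 3.1 and 3.2. It compares the worst perturbation in $m$ dimensions with a short move of a single regression coefficient. Because of it we never need the dual solution to be stable, and no power of $m$ appears.

We write $\|\cdot\|$ for the Euclidean vector norm and the spectral matrix norm. As in [10], $\mathcal R(X)$ is the column space of $X$, $P_X$ is the orthogonal projection onto it, and $\inf(X)=\min_{\|x\|=1}\|Xx\|$. The expectation of $Y$ over an event $\mathcal E$ is written $E[Y;\mathcal E]$. The letter $C$ denotes an absolute constant, which may change from line to line. For a convex function of one variable, a prime denotes the right derivative. The elementary properties of subgradients that we use are in [12].

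## 2. Convex Losses and Diffuse Data

By a *loss* we mean a convex function $\varphi:\mathbb R^m\to\mathbb R$ with a finite Lipschitz constant $L$. A vector $x$ solves (1.1) if and only if there is a vector $u$ with

$$u\in\partial\varphi(b-Ax),\qquad A^Tu=0.$$

We call $u$ a *score* for $x$. We shall need a lower bound $\lambda$ on its length. Some such condition is unavoidable: if $\varphi$ is constant near the residual, then every nearby $x$ is also a solution.

For a norm the condition costs nothing. Let $\lambda$ and $L$ be the smallest and largest values of $\varphi$ on the unit sphere, and call $\chi=L/\lambda$ the *distortion* of $\varphi$. If the residual $r$ is not zero, then $u^Tr=\varphi(r)\ge\lambda\|r\|$, so that $\|u\|\ge\lambda$. Every $p$-norm with $1\le p\le\infty$ has $\chi\le\sqrt m$. For Huber's loss with unit threshold we have $L=\sqrt m$. Its score is the residual with the components clipped to $[-1,1]$, and hence $\|u\|\ge\min(1,\|r\|)$.

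Since robust methods are meant for errors that are not normal, we shall make only the following assumption on the data.

**Definition 2.1.** A random vector is *$\sigma$-diffuse* if it has a positive density $f$ for which $\log f(z)+\|z\|^2/(2\sigma^2)$ is convex. A random matrix is $\sigma$-diffuse if the vector of its elements is.

This condition is familiar from the study of Gaussian smoothing (e.g. see [9]). A fixed matrix plus independent normal errors of variance $\sigma^2$ satisfies it. So does any matrix whose elements are independent and have positive smooth densities with $(\log f)''\ge-\sigma^{-2}$. In particular, Cauchy errors of scale $\sqrt2\,\sigma$ are allowed. Mixtures of $\sigma$-diffuse distributions are $\sigma$-diffuse, because sums of log-convex functions are log-convex. Thus the elements need not be independent.

The property is preserved by translations and rotations, and it persists when $\sigma$ is decreased. It also passes to the conditional distributions on a family of parallel affine subspaces, since their densities are proportional to restrictions of $f$. We shall use it only through the following fact.

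**Lemma 2.2.** Let $f$ be the density of a 1-diffuse random variable. Let $X(t)$ be the maximum of $|\ell(t)|$ over a nonempty compact set of affine functions $\ell$. Let $\bar f$ and $\bar X$ be the maxima of $f$ and $X$ on $[-1,1]$. Then

$$f\ge e^{-2}\bar f\quad\text{and}\quad X\ge\bar X/13$$

on a subset of $\{1<|t|\le2\}$ of measure at least $1/2$. Moreover, $f\le e^2$ everywhere.

*Proof.* The function $f(t)e^{t^2/2}$ is convex. Its maximum on $[-1,1]$ is therefore attained at an endpoint, say $1$, and it does not decrease beyond that point. Hence $f\ge e^{-2}\bar f$ on $[1,2]$. This shows that $\bar f\le e^2$, and by translation $f\le e^2$ everywhere.

Now choose $\ell$ so that $|\ell|$ attains the value $\bar X$ in $[-1,1]$. Suppose that $|\ell|<\bar X/13$ on more than half of $[1,2]$. Then the slope of $\ell$ is less than $4\bar X/13$ in magnitude, so that $|\ell|<\bar X$ on $[-1,1]$. This is a contradiction. □

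## 3. Slopes Along a Line

The idea of the proof is to hold one regression coefficient at a trial value $t$ and minimize over the others. The result is a convex function $\psi(t)$. A change in $b$ can carry the coefficient past $t$ only by reversing the slope of this function at $t$. We must therefore find out how much a small change can alter that slope.

The possible slopes are affine functions of the column $a$ that belongs to the coefficient. For a nonempty compact set $\mathcal L$ of affine functions $\ell(a)=q-y^Ta$ on $\mathbb R^m$, define

$$I(a)=\Bigl[\min_{\mathcal L}\ell(a),\ \max_{\mathcal L}\ell(a)\Bigr],\qquad Y(a)=\max_{\mathcal L}|\ell(a)|,\qquad N=\max_{\mathcal L}\|y\|,$$

and let $X(a)$ be the length of $I(a)$. A *slab of half-width $\sigma$* is the set of points within distance $\sigma$ of a hyperplane.

**Lemma 3.1.** Let $\zeta,\sigma>0$ and $s=2\zeta/\sigma$. Let $\Psi(v,h)$ be a finite convex function on $\mathbb R^m\times J$, where $J$ is an open interval containing $[-s,s]$. Let $\mathcal L$ consist of the functions $q-y^Ta$ for which

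$$(y,q)\in\partial\Psi(v,0)\quad\text{for some } \|v\|\le\zeta.$$

Set $\psi_a(h)=\Psi(-ha,h)$. Then $|\psi_a'(0)|\le Y(a)$ for all $a$, and there is a slab $\Sigma$ of half-width $\sigma$ such that

$$X(a)\le4\bigl(\psi_a'(s)-\psi_a'(-s)\bigr)\qquad(a\notin\Sigma). \tag{3.1}$$

*Proof.* The set $\mathcal L$ is compact, since the subdifferential is locally bounded and has a closed graph. The number $\psi_a'(0)$ is a directional derivative of $\Psi$ at the origin, and hence it equals $\ell(a)$ for some $\ell\in\mathcal L$. This gives the first assertion.

Fix $(y_0,q_0)\in\partial\Psi(0,0)$, and let $\ell_0$ be the corresponding member of $\mathcal L$. Put

$$D(v,h)=\Psi(v,h)-\Psi(0,0)-y_0^Tv-q_0h\ge0,$$

$$\omega=\max_{\|v\|\le2\zeta}D(v,0),\qquad \omega_a=\max\{D(-sa,s),\,D(sa,-s)\}.$$

We first find a slab outside which $\omega\le\omega_a$. If $\omega=0$, any slab will serve. Otherwise let $\omega$ be attained at $v_*$, and let $(y,q)$ be a subgradient of $D$ at $(v_*,0)$. Since $D(0,0)<\omega$, we have $y\ne0$. The subgradient inequality gives

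$$D(-ha,h)\ge\omega+h(q-y^Ta)-2\zeta\|y\|.$$

Let $\Sigma=\{a:|q-y^Ta|\le\sigma\|y\|\}$. If $a\notin\Sigma$, the right side is at least $\omega$ for one of $h=\pm s$.

Now let $a\notin\Sigma$, and let $\ell\in\mathcal L$ come from a subgradient at $(v,0)$, where $\|v\|\le\zeta$. For either choice of sign,

$$\begin{aligned}
\pm\tfrac s2\bigl(\ell(a)-\ell_0(a)\bigr)&\le D\bigl(v\mp\tfrac s2a,\pm\tfrac s2\bigr)-D(v,0)\\
&\le\tfrac12D(2v,0)+\tfrac12D(\mp sa,\pm s)\le\omega_a.
\end{aligned}$$

Thus $X(a)\le4\omega_a/s$. Finally, $\ell_0(a)$ is a subgradient of $\psi_a$ at zero, so that

$$D(\mp sa,\pm s)=\psi_a(\pm s)-\psi_a(0)\mp s\ell_0(a)\le s\bigl(\psi_a'(s)-\psi_a'(-s)\bigr).$$

This proves (3.1). □

The exceptional set in Lemma 3.1 is a single slab, however large $m$ may be. Its probability need not be small, so we cannot simply discard it. The next lemma shows that whatever happens inside the slab can be charged to points outside.

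**Lemma 3.2.** Let $\mathcal L$ be a fixed compact set of affine functions with $N>0$, and let $\Sigma$ be a fixed slab of half-width $\sigma$. If $a$ is $\sigma$-diffuse and $\tau\ge0$, then

$$\Pr\{I(a)\text{ meets }[-\tau N,\tau N]\}\le\frac{C\tau}{\sigma}+C\,E\Bigl[\min\Bigl\{1,\frac{X(a)}{\sigma N+Y(a)}\Bigr\};\ a\notin\Sigma\Bigr].$$

*Proof.* By scaling $a$ and $\mathcal L$ we may assume that $\sigma=N=1$. Choose $\ell_*\in\mathcal L$ with a gradient of length one, and set

$$g=\frac{X}{X+1+|\ell_*|}.$$

Since $Y\le X+|\ell_*|$, we have $g\le\min\{1,X/(1+Y)\}$. The event in question implies that $|\ell_*|\le X+\tau$, and hence that $|\ell_*|\le2\tau$ or $|\ell_*|\le2X$. It is therefore enough to prove that

$$\Pr\{|\ell_*|\le2\tau\}\le C\tau,\qquad \Pr\{|\ell_*|\le2X\}\le C\,Eg, \tag{3.2}$$

and

$$E[g;\ a\in\Sigma]\le C\,E[g;\ a\notin\Sigma]. \tag{3.3}$$

The function $X$ is the maximum of $|\ell-\tilde\ell|$ over pairs from $\mathcal L$, so Lemma 2.2 applies to it on every line.

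For (3.2), condition on $a$ lying in a line parallel to the gradient of $\ell_*$, and use $t=\ell_*(a)$ as the coordinate. The conditional density $f$ is at most $e^2$, which gives the first inequality. At points where $1<|t|\le2X$ we have $g\ge1/5$. The rest of the event $|t|\le2X$ lies in $[-1,1]$, and it has probability at most $2\bar f\min(1,2\bar X)$. On the set furnished by Lemma 2.2,

$$g\ge\frac{\bar X}{\bar X+39}\ge\frac{\min(1,\bar X)}{40}.$$

Thus both parts of the event have conditional probability at most $C\int gf$, and the second inequality follows.

For (3.3), condition on a line perpendicular to $\Sigma$, with a coordinate $t$ in which the slab is $[-1,1]$. Let $\kappa$ be the value of $1+|\ell_*|$ at $t=0$. For $|t|\le2$ the value of $1+|\ell_*|$ lies between $\kappa/3$ and $3\kappa$. Hence

$$\int_{-1}^1gf\le\frac{6\bar f\bar X}{\bar X+\kappa}.$$

On the set furnished by Lemma 2.2, which lies outside the slab,

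$$gf\ge\frac{e^{-2}\bar f\bar X}{39(\bar X+\kappa)}.$$

Since this set has measure at least $1/2$, (3.3) follows. □

Together these lemmas bound the probability of reversing a slope by the relative change in $\psi'$ over a short step. Since $\psi'$ is monotone, these changes can be summed.

**Lemma 3.3.** Let $s,t_0,\kappa>0$. Let $\psi$ be convex on a neighborhood of $[-t_0-s,t_0+s]$, with $|\psi'|\le L_1$ on that interval. Then

$$\int_{-t_0}^{t_0}\min\Bigl\{1,\frac{\psi'(t+s)-\psi'(t-s)}{\kappa+|\psi'(t)|}\Bigr\}\,dt\le8s\log\Bigl(1+\frac{L_1}{\kappa}\Bigr).$$

*Proof.* Let $H(z)=\operatorname{sign}(z)\log(1+|z|/\kappa)$, so that $H'(z)=1/(\kappa+|z|)$. If $z_-\le z\le z_+$, then $[z_-,z_+]$ has a subinterval that contains $z$ and has length $\min(z_+-z_-,\kappa+|z|)$. On this subinterval $H'\ge1/(2(\kappa+|z|))$. The integrand is therefore at most

$$2H(\psi'(t+s))-2H(\psi'(t-s)).$$

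On integration everything cancels except two integrals over intervals of length $2s$, and on these $|H(\psi')|\le\log(1+L_1/\kappa)$. □

## 4. The General Regression Problem

Given $\alpha,\beta\ge0$, let $\Delta$ be the diameter of the set of all vectors that minimize $\varphi(b'-A'x)$ for some $A'$ and $b'$ with

$$\|A'-A\|\le\alpha,\qquad\|b'-b\|\le\beta. \tag{4.1}$$

**Theorem 4.1.** Let $\varphi$ be a convex function on $\mathbb R^m$ with Lipschitz constant $L$, and let the $m\times(n+1)$ matrix $(A,b)$ be $\sigma$-diffuse. Fix $\alpha,\beta\ge0$, $\rho\ge1$, and $\lambda>0$. Let $\mathcal E$ be the event that (1.1) has a solution of length at most $\rho$ with a score of length at least $\lambda$. Then

$$E\bigl[\min(\rho,\Delta);\ \mathcal E\bigr]\le K(\beta+\rho\alpha),$$

where

$$K=C_0\,\frac{\sqrt n+\rho}{\sigma}\;E\log\Bigl(2+\frac{\rho L\|A\|}{\lambda\sigma}\Bigr) \tag{4.2}$$

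and $C_0$ is an absolute constant.

*Proof.* Put $\eta=\beta+\rho\alpha$. Since $\Delta$ increases with the tolerances, we may assume that $\eta>0$. Define

$$t_0=\min\Bigl(\frac{3\rho}{2},\frac{8\rho}{\sqrt n}\Bigr),\quad \sigma_0=\frac{\sigma}{\sqrt{1+t_0^2}},\quad \zeta=26\eta,\quad s=\frac{2\zeta}{\sigma_0},\quad \tau=16\sqrt n\,\alpha.$$

Then

$$\frac{\sqrt n}{\sigma_0}\le\frac{\sqrt n+8\rho}{\sigma},\qquad\sigma_0\ge\frac{\sigma}{2\rho}. \tag{4.3}$$

If $s>\rho/4$, then $\rho\le208\eta/\sigma_0$, and the theorem follows from (4.3). We therefore assume that $s\le\rho/4$.

*Step 1. Reduction to a segment.* Let $\mathcal B$ be the closed ball of radius $2\rho$ about the origin of $\mathbb R^n$. Call $x\in\mathcal B$ *admissible* if there are vectors $e$ and $u$ such that

$$\|e\|\le2\eta,\qquad u\in\partial\varphi(b+e-Ax),\qquad u^TA(z-x)\le\alpha\|u\|\,\|z-x\|\quad(z\in\mathcal B).$$

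The admissible points form a compact set. If $\|e\|\le2\eta$, every minimizer of $\varphi(b+e-Az)$ over $\mathcal B$ is admissible. So is every minimizer $x$ of $\varphi(b'-A'z)$ over $\mathcal B$, where $A'$ and $b'$ satisfy (4.1). To see this, take $e=(b'-b)-(A'-A)x$, and take a subgradient $u$ for which $u^TA'(z-x)\le0$ on $\mathcal B$.

Suppose that $\mathcal E$ occurs. Let $x_0$ be a solution with $\|x_0\|\le\rho$ and a score $u_0$ with $\|u_0\|\ge\lambda$. It is admissible with $e_0=0$. Let $x_1$ be an admissible point farthest from $x_0$, with associated vectors $e_1$ and $u_1$, and let $d=\|x_1-x_0\|$.

A solution $x'$ of a perturbed problem is admissible if it lies in $\mathcal B$. If it lies outside, the segment joining it to a minimizer over $\mathcal B$ meets the boundary of $\mathcal B$ at a point that also minimizes over $\mathcal B$. In that case $d\ge\rho$. It follows that

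$$\min(\rho,\Delta)\le2d. \tag{4.4}$$

Write $\varphi_i=\varphi(b+e_i-Ax_i)$ and $\bar u=\max(\|u_0\|,\|u_1\|)$. By admissibility, for $i=0,1$, all $v\in\mathbb R^m$, and all $z\in\mathcal B$,

$$\varphi(b+v-Az)\ge\varphi_i+u_i^T(v-e_i)-\alpha\|u_i\|\,\|z-x_i\|. \tag{4.5}$$

Here $\alpha\|z-x_i\|\le4\rho\alpha\le4\eta$. Taking $(v,z)=(e_{1-i},x_{1-i})$ gives

$$|\varphi_0-\varphi_1|\le6\eta\bar u. \tag{4.6}$$

*Step 2. The problem on a hyperplane.* For a unit vector $w$ and $|t|\le t_0$, set

$$a=Aw,\qquad A_w=A-aw^T,\qquad c=b-ta,$$

and define

$$\Psi(v,h)=\min\{\varphi(c+v-A_wz):\ z\in\mathcal B,\ w^Tz=t+h\}.$$

This function is convex, and it is finite when $|t+h|<2\rho$. Since $|t|+s\le7\rho/4$, Lemma 3.1 applies with $\sigma_0$ in place of $\sigma$. Let $\mathcal L$, $I$, and $N$ be the objects associated with it. For given $w$ and $t$, the function $\Psi$ depends on the data only through $A_w$ and $c$.

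We shall also use the convex functions

$$\Phi_v(t')=\min\{\varphi(b+v-Az):\ z\in\mathcal B,\ w^Tz=t'\},$$

which do not depend on $t$. They satisfy $\Phi_v(t+h)=\Psi(v-ha,h)$. Consequently, if $\ell\in\mathcal L$ comes from a subgradient of $\Psi$ at $(v,0)$, then $\ell(a)$ is a subgradient of $\Phi_v$ at $t$.

Let $\mathcal H(w,t)$ be the event that

$$N\ge\lambda/2\quad\text{and}\quad I(a)\text{ meets }[-\tau N,\tau N].$$

*Step 3. Hyperplanes that cut the segment.* Suppose that $\mathcal E$ occurs and that $d>0$. Let $\bar x=(x_0+x_1)/2$. We claim that $\mathcal H(w,t)$ occurs whenever $|t|\le t_0$ and

$$|w^T(x_1-x_0)|\ge\frac{d}{2\sqrt n},\qquad t\text{ lies strictly between }w^Tx_0\text{ and }w^T\bar x. \tag{4.7}$$

We first estimate $N$. The hyperplane $w^Tz=t$ contains a point $(1-\vartheta)x_0+\vartheta x_1$ with $0<\vartheta<1$. By convexity, $\Psi(\vartheta e_1,0)\le\max(\varphi_0,\varphi_1)$. Choose $i$ with $\|u_i\|=\bar u$, and let $v=\zeta u_i/\bar u$. By (4.5), $\Psi(v,0)\ge\varphi_i+(\zeta-6\eta)\bar u$. With (4.6) this gives

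$$\Psi(v,0)-\Psi(\vartheta e_1,0)\ge14\eta\bar u.$$

Since $\|v-\vartheta e_1\|\le28\eta$, every subgradient $(y,q)$ at $(v,0)$ has $\|y\|\ge\bar u/2$. Hence

$$N\ge\bar u/2\ge\lambda/2.$$

Next suppose that $w^Tx_0<t<w^Tx_1$; the opposite case differs only in sign. Let $\ell_0,\ell_1\in\mathcal L$ come from subgradients at $(0,0)$ and $(e_1,0)$. Since $\Phi_0$ attains its minimum at $w^Tx_0$, we have $\ell_0(a)\ge0$.

Let $z$ minimize $\varphi(b+e_1-Az)$ over $\mathcal B$. It is admissible, so $\|z-x_1\|\le2d$. By (4.5),

$$\ell_1(a)\,(w^Tx_1-t)\le\Phi_{e_1}(w^Tx_1)-\Phi_{e_1}(t)\le\varphi_1-\varphi(b+e_1-Az)\le2\alpha\bar ud.$$

By (4.7), $w^Tx_1-t\ge d/(4\sqrt n)$. Therefore $\ell_1(a)\le8\sqrt n\,\alpha\bar u\le\tau N$. The interval $I(a)$ contains both $\ell_0(a)$ and $\ell_1(a)$, and so it meets $[0,\tau N]$. This establishes the claim.

Now let $w$ be uniformly distributed on the unit sphere, independently of the data. For a unit vector $z$, the variable $n(w^Tz)^2$ has mean one and second moment at most three. By the Paley–Zygmund inequality, the first condition in (4.7) holds with probability at least $3/16$. Since $\|x_0\|\le\rho$ and $\|\bar x\|\le3\rho/2$, Chebyshev's inequality shows that $w^Tx_0$ and $w^T\bar x$ both lie in $[-t_0,t_0]$, except with probability at most $(1+9/4)/64<1/16$.

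Thus with probability at least $1/8$ in $w$, the event $\mathcal H(w,t)$ occurs for all $t$ in a subinterval of $[-t_0,t_0]$ of length at least $d/(4\sqrt n)$. From (4.4) and Fubini's theorem,

$$E\bigl[\min(\rho,\Delta);\ \mathcal E\bigr]\le64\sqrt n\ \sup_w\int_{-t_0}^{t_0}\Pr\mathcal H(w,t)\,dt. \tag{4.8}$$

*Step 4. The probability for a fixed hyperplane.* Fix $w$ and $t$, and condition on $A_w$ and $c$. This fixes $\Psi$, $\mathcal L$, $N$, and the slab of Lemma 3.1. The data then range over the affine subspace

$$(A,b)=(A_w,c)+a\,(w^T,t),\qquad a\in\mathbb R^m.$$

The map $a\mapsto a(w^T,t)$ multiplies Euclidean lengths by $\sqrt{1+t^2}$. Hence $a$ is conditionally $\sigma_0$-diffuse.

If $N<\lambda/2$, the event $\mathcal H(w,t)$ does not occur. Otherwise we apply Lemma 3.2 and then Lemma 3.1. Writing $\psi=\Phi_0$ and removing the conditioning, we obtain

$$\Pr\mathcal H(w,t)\le\frac{C\tau}{\sigma_0}+C\,E\min\Bigl\{1,\frac{\psi'(t+s)-\psi'(t-s)}{\sigma_0\lambda+|\psi'(t)|}\Bigr\}.$$

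The values of $\psi$ on $[-2\rho,2\rho]$ differ by at most $4\rho L\|A\|$. By convexity, $|\psi'|\le16L\|A\|$ on $[-7\rho/4,7\rho/4]$. Also $t_0\tau\le128\eta$ and $s=52\eta/\sigma_0$. Lemma 3.3 now gives

$$\int_{-t_0}^{t_0}\Pr\mathcal H(w,t)\,dt\le\frac{C\eta}{\sigma_0}\Bigl(1+E\log\Bigl(1+\frac{16L\|A\|}{\sigma_0\lambda}\Bigr)\Bigr).$$

The theorem follows from this inequality, (4.3), and (4.8). □

For a square system, the familiar first order bound on the change in $x$ is $\|A^{-1}\|(\beta+\|x\|\alpha)$. Theorem 4.1 says that on the average the number $K$ can take the place of $\|A^{-1}\|$ in the general problem. By Markov's inequality, if $0<\xi<1$ and $K(\beta+\rho\alpha)<\xi\rho$, then

$$\Pr\{\mathcal E\text{ occurs and }\Delta>K(\beta+\rho\alpha)/\xi\}\le\xi. \tag{4.9}$$

A single exceptional event serves for all the perturbations (4.1).

**Corollary 4.2.** Let $m>n$, let $(A,b)$ be $\sigma$-diffuse, and let $\varphi$ be a norm of distortion $\chi$. Then (1.1) almost surely has a unique solution $x$. Theorem 4.1 holds with $\mathcal E=\{\|x\|\le\rho\}$ and with $\chi$ in place of $L/\lambda$. For normal errors, (1.2) holds.

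*Proof.* A best approximation in a norm always exists. Almost surely $b\notin\mathcal R(A)$, so the condition on the score holds as in Section 2. Uniqueness follows on taking $\alpha=\beta=0$ and $\rho=1,2,\dots$. For normal errors $E\|A\|\le\|\bar A\|+2\sigma\sqrt m$ (see [6]), and (1.2) follows from Jensen's inequality. □

The theorem has limits that should be noted. The tolerances are fixed before the data are drawn, although the perturbations are not. Convexity is essential to the proof, so that redescending losses are not covered. We have not determined the best form of the logarithmic factor, or whether the term $\rho$ in $\sqrt n+\rho$ is needed when $\rho$ is much larger than $\sqrt n$.

## 5. The Choice of Columns

We now apply the theorem to rank degeneracy. Following [10], we describe a choice of $k$ columns of $A$ by an $n\times k$ matrix $W$ with orthonormal columns, and we measure their independence by $\gamma=\inf(AW)$.

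Suppose that $A$ is within $\varepsilon$ of a matrix whose columns lie in $\mathcal R(F)$, where $F$ is an $m\times k$ matrix of rank $k$. Suppose also that $\gamma>0$ and $\varepsilon/\gamma\le\theta<1$. Then for every $y$,

$$\|(I-P_F)AWy\|\le\varepsilon\|y\|\le\theta\|AWy\|.$$

Since the two subspaces have the same dimension,

$$\|P_F-P_{AW}\|\le\theta. \tag{5.1}$$

This is the argument of Theorem 3.1 of [10]. It follows that $P_{AW}F$ spans $\mathcal R(AW)$ and differs from $F$ by at most $\theta\|F\|$. Thus every such choice of columns amounts to a small perturbation of $F$.

In our first application the $n$ carriers are, to within $\varepsilon$, combinations of $k$ quantities that are subject to random variation.

**Theorem 5.1.** Let $\varphi$ be a norm of distortion $\chi$, let $m>k$, and let the $m\times(k+1)$ matrix $(F,b)$ be $\sigma$-diffuse. Let $x$ minimize $\varphi(b-Fx)$, and let $r_F=b-Fx$. Fix $\rho\ge1$, $\mu>0$, and $\theta,\xi\in(0,1)$. Put

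$$K=C_0\,\frac{\sqrt k+\rho}{\sigma}\,E\log\Bigl(2+\frac{\rho\chi\|F\|}{\sigma}\Bigr),$$

and suppose that $K\mu\theta<\xi$. Then outside an event of probability at most $\xi$, the following holds whenever $\|F\|\le\mu$ and $\|x\|\le\rho$. For every $\varepsilon$, $A$, and $W$ as above, every residual $r_W$ of a best $\varphi$-approximation to $b$ from $\mathcal R(AW)$ satisfies

$$\|r_W-r_F\|\le\Bigl(1+\frac{K\mu}{\xi}\Bigr)\rho\mu\,\theta.$$

*Proof.* Apply Corollary 4.2 and (4.9) to $(F,b)$ with $\alpha=\mu\theta$ and $\beta=0$. Outside the exceptional event, $\Delta\le K\rho\mu\theta/\xi$. Let $F'=P_{AW}F$. Then $\|F'-F\|\le\alpha$ and $r_W=b-F'x'$, where $x'$ minimizes $\varphi(b-F'x')$. Hence

$$\|r_W-r_F\|\le\|F'\|\,\|x'-x\|+\|F'-F\|\,\|x\|\le\mu\Delta+\mu\theta\rho.\quad\square$$

In a designed experiment it may be unreasonable to regard any part of the matrix as random. The randomness can then be put into the norm, by a slight mixing of the rows.

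Recall from [10] that $A$ has numerical rank $(\delta,\varepsilon,k)_2$ if its $k$th singular value is at least $\delta$ and the next is at most $\varepsilon<\delta$. Its $\varepsilon$-section is $\mathcal R(U)$, where $U$ consists of the first $k$ left singular vectors. Inequality (5.1) then holds with $F=U$.

**Theorem 5.2.** Let $A$ be a fixed matrix of numerical rank $(\delta,\varepsilon,k)_2$, and let $b$ be a fixed vector whose least squares residual $z=(I-P_U)b$ is not zero. Let $\varphi$ be a norm of distortion $\chi$. For $0<\nu\le1/2$ set

$$T=I+\sigma G,\qquad\sigma=\frac{\nu}{4\sqrt m},$$

where $G$ is an $m\times m$ matrix of independent standard normal elements. Let $r_\varepsilon$ and $r_W$ denote residuals of best approximations to $b$ from $\mathcal R(U)$ and $\mathcal R(AW)$ in the norm $\varphi(T\,\cdot)$. Fix $\rho\ge1$ and $\theta,\xi\in(0,1)$, put

$$K=C_0\,\frac{\sqrt k+\rho}{\sigma}\,\log\Bigl(2+\frac{2\rho\chi}{\sigma}\Bigr),$$

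and suppose that $4K\theta\|b\|<\xi\|z\|$. Then with probability at least $1-\xi-e^{-2m}$, both of the following hold.

1. $\|T-I\|\le\nu$.
2. If $\|r_\varepsilon\|\le\rho\|z\|$, then for every $W$ with $\gamma>0$ and $\varepsilon/\gamma\le\theta$,

$$\frac{\|r_\varepsilon-r_W\|}{\|b\|}\le\rho\Bigl(2+\frac{4K}{\xi}\Bigr)\theta.$$

*Proof.* We have $E\|G\|\le2\sqrt m$ and $\Pr\{\|G\|>2\sqrt m+t\}\le e^{-t^2/2}$ (see [6]). Hence the first statement fails with probability at most $e^{-2m}$.

The matrix $Q=(U,z/\|z\|)$ has orthonormal columns. Therefore $GQ$ has independent standard normal elements, and $TQ$ is $\sigma$-diffuse. By Jensen's inequality, the constant (4.2) for the data $TQ$ is at most the present $K$. If $x$ is the solution for these data, then $r_\varepsilon=z-\|z\|Ux$. Since $z$ is orthogonal to $\mathcal R(U)$, the hypothesis on $r_\varepsilon$ gives $\|x\|\le\rho$.

Put $U'=P_{AW}U$ and $z'=(I-P_{AW})b$. Then $r_W=z'-\|z\|U'x'$, where $x'$ is a solution for the data $(TU',Tz'/\|z\|)$. By (5.1), when $\|T\|\le2$ these data are a perturbation of $TQ$ with

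$$\alpha=2\theta,\qquad\beta=\frac{2\theta\|b\|}{\|z\|},\qquad\beta+\rho\alpha\le\frac{4\theta\rho\|b\|}{\|z\|}.$$

By (4.9), outside a further event of probability at most $\xi$ we have $\|z\|\Delta\le4K\theta\rho\|b\|/\xi$. The result now follows from

$$\|r_\varepsilon-r_W\|\le\|z-z'\|+\|z\|\,\|Ux-U'x'\|\le\theta\|b\|+\|z\|(\Delta+\theta\rho).\quad\square$$

The number $\rho$ compares the length of the residual with that of the least squares residual. When $\|T-I\|\le1/2$, the value $\rho=3\chi$ always suffices. If $\rho$ and $\xi$ are held fixed, the factor multiplying $\theta$ is of order $\sqrt{mk}/\nu$, apart from the logarithm. The factor $\sqrt m$ is the price of keeping $T$ near the identity.

These theorems are counterparts of Theorem 4.1 of [10] for an arbitrary norm. Under either source of randomness, and for a sufficiently sharp gap, all strongly independent sets of columns leave nearly the same residual with high probability.

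## 6. Examples

The three examples below indicate which parts of Theorem 4.1 cannot be improved.

**Example 6.1.** Errors in $b$ alone are not enough. For $0<t<1$ let

$$A=\begin{pmatrix}1+t&1-t\\1-t&1+t\end{pmatrix}.$$

The singular values are $2$ and $2t$, so that $A$ has numerical rank $(2,2t,1)_2$. Either column has $\varepsilon/\gamma\le\sqrt2\,t$. In the 1-norm, the fit by the first column interpolates $b_1$, and the fit by the second interpolates $b_2$. As $t\to0$ the two residuals tend to

$$(0,\ b_2-b_1)^T\quad\text{and}\quad(b_1-b_2,\ 0)^T.$$

They remain apart for every $b$ with $b_1\ne b_2$, although the two columns tend to the same vector.

**Example 6.2.** For every $m>n$, the bound of Theorem 4.1 can be attained to within a factor of order $\log m$. Let $(A,b)$ have independent standard normal elements. Use the subscript 1 for the first $n$ rows and the subscript 2 for the others. For $0<\kappa\le1$ let

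$$\varphi(r)=\|r_1\|+\kappa\|r_2\|.$$

If $\inf(A_1)>\kappa\|A_2\|$, then for every $b$ the unique solution is $A_1^{-1}b_1$. Indeed, a step $h$ from this point increases $\varphi$ by at least $\|A_1h\|-\kappa\|A_2h\|$.

There are absolute constants $0<c_1\le1\le c_2$ such that, with probability at least $1/2$,

$$\frac{c_1}{\sqrt n}\le\inf(A_1)\le\frac{c_2}{\sqrt n},\qquad\|A_2\|\le c_2\sqrt m,\qquad\|A_1^{-1}b_1\|\le c_2\sqrt n.$$

The first estimate holds because $\sqrt n\,\inf(A_1)$ has a limiting distribution on $(0,\infty)$ [8]. The second follows from $E\|A_2\|\le2\sqrt m$. The third holds because the null space of $(A_1,b_1)$ is a uniformly distributed line.

Take $\kappa=c_1/(2c_2\sqrt{mn})$, $\rho=c_2\sqrt n$, $\alpha=0$, and $\beta\le1$. On the above event $\Delta\ge\beta/\inf(A_1)$, and hence

$$E\bigl[\min(\rho,\Delta);\ \|x\|\le\rho\bigr]\ge\frac{\beta\sqrt n}{2c_2}.$$

Since $\chi\le\sqrt2/\kappa$, the upper bound (1.2) is $C\beta\sqrt n\log m$.

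**Example 6.3.** One might suppose that the errors in $A$ serve only to break ties, and that a random linear term in the objective would do as well. It does not. Let $n=1$, let every element of $A$ equal $m^{-1/4}$, and let $b_1,\dots,b_m,g$ be independent standard normal variables. Consider the problem

$$\text{minimize }\ \sum_{i=1}^m|b_i-m^{-1/4}x|-\sqrt m\,g\,x.$$

The coefficient $\sqrt m\,g$ has the distribution that unit normal errors in $A$ would contribute to $A^Tu$ for a fixed vector $u$ of signs.

When $|g|\le1$ and $m>1$, the solution is almost surely $x=m^{1/4}b_{(j)}$, where $b_{(j)}$ is the order statistic of index

$$j=\bigl\lceil(m+m^{3/4}g)/2\bigr\rceil.$$

The normal quantile of level $(1+m^{-1/4})/2$ is asymptotic to $\sqrt{\pi/2}\,m^{-1/4}$, and the sample quantile differs from it by a term of order $m^{-1/2}$. Thus, given $|g|\le1$, we have $|x|\le2$ with probability tending to one. Yet the derivative of $x$ with respect to $b_{(j)}$ is $m^{1/4}$.

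A random right-hand side and a random linear term of this size can therefore leave a condition number that grows as a power of $m$. By Theorem 4.1, errors in the matrix itself reduce this growth to at most a logarithm.
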